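# Exponentially Long Regularization Paths for Convex Exemplar-based Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex exemplar-based relaxations of Dirichlet Process (DP) and Hierarchical DP (HDP) mixtures are tuned by scanning a penalty parameter for bands on which the solution stays constant. On $N$ samples, the underlying combinatorial problems have at most $N$ and $N^2$ bands. In this paper, we show that the relaxations can have $2^{\Omega(N)}$ bands, with squared Euclidean dissimilarity and the samples as candidate exemplars. This happens for DP in the plane, and for HDP on the real line with two data sets, where the order of the exponent is optimal. The solutions on these bands are fractional. All of them persist when every dissimilarity is changed arbitrarily by a sufficiently small constant fraction, so the path also stays exponential under inverse-polynomial Gaussian noise. In both settings it is NP-hard to decide whether a given sample is an exemplar for some parameter in a given interval. On the line with two data sets, the same question for the combinatorial problem takes polynomial time.

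## 1. Introduction

Small-variance asymptotics turn DP and HDP mixtures into clustering objectives that pay a penalty for each cluster (Kulis & Jordan, 2012). Yen et al. (2015) restricted the centers to exemplars and relaxed these objectives to convex programs, extending work of Elhamifar et al. (2012) and Nellore & Ward (2013). Besides proving exact recovery under separation, they described the regularization path. Their Propositions 1 and 2 give intervals and triangles of parameters on which the solution is constant, and they select models by looking for such bands. They also suggest perturbing the dissimilarities to make the solution unique. One would hope to strengthen these propositions to a polynomial bound on the number of bands, at least for low-dimensional or perturbed data.

Exponential paths are known for support vector machines (Gärtner et al., 2012) and the Lasso (Mairal & Yu, 2012). These examples need growing dimension and finely tuned data. For the Lasso, Gaussian noise of inverse-polynomial size makes the path polynomial (Li & Singer, 2018). Lower bounds that survive perturbation are known for policy iteration (Christ & Yannakakis, 2023) and for parametric linear programs over specially designed polytopes (Black, 2024; Black & Xue, 2026). Průša & Werner (2013; 2017) encode arbitrary linear programs in several relaxations, including facility location, by choosing the costs freely. In exemplar-based clustering the feasible set is prescribed and the costs come from the positions of the samples. To our knowledge, no superpolynomial lower bound was known for these relaxations in fixed dimension, even without perturbation.

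In this paper, we show that no polynomial bound holds once there are two dimensions or two data sets. Our samples are unweighted, have coordinates of size $O(N)$, and tolerate a small constant relative error in every dissimilarity. The results follow from one simulation theorem, which makes the path trace the computation of a simple program. The repeated folding in these programs goes back to Ben-Tal & Nemirovski (2001), and chains of geometric gadgets for location problems to Megiddo & Supowit (1984). The idea that a long parametric path can hide an NP-hard question is due to Disser & Skutella (2019). What is new is the realization on a line and in the plane, with an error tolerance that does not shrink as the program grows.

Section 2 recalls the programs, Section 3 states the results, Section 4 describes the construction, and Section 5 discusses consequences and limits.

## 2. Exemplar-based Relaxations

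Throughout, the samples $\boldsymbol x_1,\dots,\boldsymbol x_N$ are also the candidate exemplars, and $\mathbb D_{ij}=\|\boldsymbol x_i-\boldsymbol x_j\|^2$.

### 2.1. DP and HDP Mixtures

Let the samples be partitioned into data sets $\mathcal T_1,\dots,\mathcal T_D$. The HDP relaxation of Yen et al. (2015) is

$$
\min_{W\ge0,\;W\mathbf 1=\mathbf 1}\ \sum_{i,j}\mathbb D_{ij}w_{ij}+\theta\sum_{d,j}\max_{i\in\mathcal T_d}w_{ij}+\lambda\sum_j\max_i w_{ij}. \tag{1}
$$

The DP relaxation is the case $D=1$, $\theta=0$. The *combinatorial problem* adds the constraint $w_{ij}\in\{0,1\}$. The *exemplars* of $W$ are its nonzero columns.

### 2.2. Bands and Perturbations

The optimal value of (1) is a concave piecewise linear function of $\lambda,\theta\ge0$. We call its number of affine pieces the *path complexity*. When one parameter varies, a *band* is a maximal open interval on which the optimal solution is unique and constant. Different bands belong to different pieces. The combinatorial problem has path complexity at most $N^2$, and at most $N$ when $D=1$, because both penalty sums are integers in $[1,N]$.

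An *$\eta$-perturbation* is any matrix $\tilde{\mathbb D}$, not necessarily symmetric, such that

$$
|\tilde{\mathbb D}_{ij}-\mathbb D_{ij}|\le\eta\,(1+\mathbb D_{ij})\quad\text{for all }i,j. \tag{2}
$$

## 3. Path Complexity

We begin with DP. All proofs are in the appendix.

**Theorem 1.** *There is an absolute constant $\eta>0$ with the following property. For every $n\ge1$ there are $N=\Theta(n)$ samples in $\mathbb R^2$, with coordinates $O(N)$, and distinct matrices $W_0,\dots,W_{2^n}$ such that, under every $\eta$-perturbation, each $W_k$ is the unique optimum of the DP relaxation on a band of $\lambda$. These matrices have at least $2^{n-1}$ different sets of exemplars.*

The perturbation may move the bands, but it does not change the solutions on them. Two dimensions are necessary, by the first part of the next proposition, which is classical (see Kolen, 1983).

**Proposition 1.** *With one data set, the path complexity of (1) is at most $N$ on the real line, and at most $2^{O(N\log N)}$ in any dimension.*

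For HDP, a second data set can take the place of the second dimension.

**Theorem 2.** *There are absolute constants $\eta,\lambda_0>0$ with the following property. For every $n\ge1$ there are $N=\Theta(n)$ samples in $\mathbb R$, of magnitude $O(N)$ and divided into two data sets, and distinct matrices $W_0,\dots,W_{2^n}$ such that, under every $\eta$-perturbation, each $W_k$ is the unique optimum of (1) with $\lambda=\lambda_0$ on a band of $\theta$. These matrices have at least $2^{n-1}$ different sets of exemplars.*

**Proposition 2.** *With two data sets on the real line, the path complexity of (1) is at most $2^{O(N)}$.*

The worst case in this setting is therefore $2^{\Theta(N)}$. Robustness also gives a smoothed lower bound.

**Corollary 1.** *Rescale the samples of Theorem 1 or 2 to diameter one, and add independent $\mathcal N(0,\sigma^2)$ noise to every coordinate. There is an absolute constant $c>0$ such that, if $\sigma\le c/(N\sqrt{\log N})$, the path complexity is $2^{\Omega(N)}$ with probability at least $1-1/N$.*

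One might still hope to learn which samples matter without traversing the path. This is also hard, and on the line the hardness is created by the relaxation.

**Theorem 3.** *Given samples with rational coordinates, an index $j$ and a closed interval $I\subset(0,\infty)$, it is NP-hard to decide whether $j$ is an exemplar of an optimal solution of (1) for some parameter in $I$. This holds for DP in the plane with $\lambda\in I$, and for two data sets on the line with $\lambda$ fixed and $\theta\in I$.*

**Proposition 3.** *With two data sets on the line, the same question for the combinatorial problem can be decided in polynomial time.*

## 4. Construction

### 4.1. Folding Programs

Let $B=240$. For $s\in\mathbb R^6$ and $r\in\mathbb R$, put

$$
f(s,r)=(r,\ s_1-r,\ s_2-r,\ s_3,\ s_4,\ s_5,\ s_6).
$$

A *folding program* is a sequence of matrices $A_1,\dots,A_n\in\{0,1,2\}^{6\times7}$ without zero rows. On input $\xi\in[0,1]$ it computes

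$$
s^0=\tfrac1B(\xi,1-\xi,\xi,1-\xi,\xi,1-\xi),\qquad r_i=\min(s^{i-1}_1,s^{i-1}_2),\qquad s^i=\tfrac1BA_if(s^{i-1},r_i). \tag{3}
$$

We consider two settings: the *plane*, with $D=1$ and $\theta=0$, and the *line*, with $D=2$ and $\lambda=\lambda_0$.

**Theorem 4.** *There are absolute constants $\eta,\lambda_0>0$ and a fixed compact interval $J\subset(\lambda_0,\infty)$ such that the following holds in both settings. For every folding program of length $n\ge1$ there are $\Theta(n)$ samples with coordinates $O(n)$, and an injective continuous piecewise linear curve $W(\xi)$, $\xi\in[0,1]$, with these properties.*

1. *$W$ is affine on an interval exactly when all $s^i$ and $r_i$ are. For each entry of each $s^i$ and each $f(s^{i-1},r_i)$, a designated column of $W(\xi)$ is nonzero exactly when that entry is positive.*
2. *Under every $\eta$-perturbation, the matrices that are optimal for some parameter with $\lambda+\theta\in J$ are exactly the $W(\xi)$.*
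3. *Under every $\eta$-perturbation, each endpoint and each corner of the curve is the unique optimum on an open subinterval of $J$.*

### 4.2. Diagrams

We first express a program in a form that fits on a line. A *diagram* is a sequence of layers. Each layer has two ordered *lists* of *parts*, one on track 1 and one on track 2. An *assignment* $q$ gives the parts nonnegative masses that sum to one in every list. A *gap* lies between two consecutive parts of a list, and its value is the mass before it. There are two kinds of constraints.

- A *link* equates the values of two gaps on the same track in consecutive layers.
- A *tie* equates the mass of a part on track 1 with that of the first part on track 2 in the same layer.

We append layers by four operations on the list of track 1.

- **Copy.** Repeat the list and link all gaps.
- **Split.** Link all old gaps and insert new ones. This divides parts arbitrarily.
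- **Merge.** Continue and link only some of the gaps. This adds up adjacent parts.
- **Equate two parts.** Copy twice. In the two new layers, track 2 has two parts and its two gaps are linked. Tie its first part to one chosen part in the first layer, and to the other in the second.

Track 2 has a single part in all other layers. We copy before and after every operation. Hence each gap has at least one link, and at most one on each side.

The diagram of a program has stages $0,\dots,n$. Consecutive stages share one layer.

**Stage 0.** Start from a list $(\xi,1-\xi)$. Split each part into $B$ parts and equate those with the same source. Merge all but the first and last parts, obtaining $(a,1-a-b,b)$ with $a=\xi/B$ and $b=(1-\xi)/B$. Split the middle part into six and equate the first five of these with $b,a,b,a,b$. Merge the last two parts of the list. The result is $(s^0,\text{rest})$.

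**Stage $i\ge1$.** Start from $(s_1,\dots,s_6,\text{rest})$.

1. Split each of $s_1,s_2$ in two and equate their first pieces. Call the common mass $r$. The eight leading parts now include all entries of $f(s,r)$.
2. For each row of $A_i$, split off from the front of the rest one part per summand, counted with multiplicity, and equate it with its source. Merge these parts, split the sum into $B$ parts, equate them, and merge all but the first into the rest. This leaves one output per row.
3. Merge the eight leading parts, split the sum into seven, and equate the first six with the outputs. Merge all parts after the sixth.

If the constraints of this stage hold, then $0\le r\le\min(s_1,s_2)$, every mass is a fixed affine function of $(s,r)$, and the final list is $(A_if(s,r)/B,\text{rest})$. Conversely, they can be satisfied for every such $r$ when $\|s\|_1\le1/4$, since a row needs mass at most $2\|s\|_1$ and the outputs total at most $\|s\|_1/20$. The computation (3) therefore defines an assignment $\gamma(\xi)$ that satisfies all constraints.

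The samples, placed in Appendix D, penalize violated constraints and slightly reward each $r$. Since the stages contract errors, the objective then grows linearly with the distance from the curve $\gamma$, at a rate independent of $n$. A small perturbation can only slide the optimum along this curve. One distant sample converts the penalty parameter into a reward for $\xi$, which drives the optimum from one end of the curve to the other.

## 5. Practical Issues

### 5.1. Perturbation and Path Following

Perturbation removes ties, but an algorithm that lists the exact path still needs exponential time on our examples. Approximate paths (Giesen et al., 2012) are not excluded, since consecutive solutions in our examples are exponentially close.

### 5.2. Shrinking

Yen et al. (2015) speed up their solver by dropping inactive columns. By Theorem 3, unless P = NP, no polynomial-time rule finds exactly the columns that stay inactive over an interval of parameters. Conservative rules remain possible.

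### 5.3. Model Selection

The solutions we construct are fractional, so they do not conflict with recovery under separation. They show that a short path for the combinatorial problem does not imply a short path for its relaxation. We have not optimized the constants: $N/n$ and $1/\eta$ are very large.

**Conclusion.** The convex exemplar-based relaxations have robustly exponential regularization paths as soon as the data have a second dimension or a second data set. For two data sets on the line, the order of the exponent is settled. For DP in the plane, a gap remains between $2^{\Omega(N)}$ and $2^{O(N\log N)}$.

## A. Notation

Write $y(S)=\sum_{j\in S}y_j$. For a *capacity* vector $y\ge0$ of total mass at least one, let

$$
\phi(y;\delta)=\min\Big\{\sum_j\delta_jw_j:\ 0\le w\le y,\ \sum_jw_j=1\Big\}.
$$

Program (1) is equivalent to minimizing the convex piecewise linear function

$$
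F(y)=\sum_d\sum_{i\in\mathcal T_d}\phi(y_d;\mathbb D_{i\cdot})+\theta\sum_{d,j}y_{dj}+\lambda\sum_j\max_dy_{dj}. \tag{4}
$$

An optimal $W$ gives the minimizer $y_{dj}=\max_{i\in\mathcal T_d}w_{ij}$. Conversely, for a minimizer $y$, any rows attaining the minima $\phi$ form an optimal $W$.

For an assignment $q$ of a diagram, we use three quantities:

- $\xi(q)$ is the first mass of the first list of track 1.
- $V(q)$ is the sum of the absolute violations of all links and ties.
- $R(q)$ is the total mass of the *rewarded* parts. In each stage $i\ge1$, the rewarded part is the first part of track 1 just after $s_1$ is split.

Thus $R(\gamma(\xi))=\sum_ir_i$.

## B. Proof of Theorems 1 and 2 and Corollary 1

We describe a step of a program by the registers it changes, omitting the common factor $1/B$. Other registers are kept, which is possible since $s_1=r+(s_1-r)$ and $s_2=r+(s_2-r)$. The *tent step* is

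$$
s_1\leftarrow2r,\qquad s_2\leftarrow(s_1-r)+(s_2-r).
$$

After $i$ tent steps, $(s_1,s_2)=B^{-i-1}(t_i,1-t_i)$, where $t_0=\xi$ and $t_{i+1}=2\min(t_i,1-t_i)$. The function $t_i$ is affine between consecutive multiples of $2^{-i}$, and alternates between $0$ and $1$ at those points.

Apply Theorem 4 to $n$ tent steps. The endpoints and corners of the curve are $W_k=W(k/2^n)$ for $0\le k\le2^n$, and each has a band.

Each open dyadic interval of length $2^{1-n}$ contains one point $k/2^n$ with $k$ odd. These $2^{n-1}$ intervals have different sign patterns $(t_i-\frac12)_{0\le i\le n-2}$. The entry $s^i_1-r_{i+1}$ is positive exactly when $t_i>\frac12$, so the corresponding exemplar sets differ. This proves both theorems.

Moving every sample by at most $\eta/4$ changes $\mathbb D_{ij}$ by at most $\eta\sqrt{\mathbb D_{ij}}+\eta^2/4$, which satisfies (2) since $\eta\le1$. The diameter before rescaling is $O(N)$. A Gaussian tail bound and a union bound over the samples give Corollary 1. □

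## C. Proof of Theorem 3

Take a 3-CNF formula with variables $0,\dots,k-1$. Registers $s_3,s_4$ hold $(\xi,1-\xi)$ throughout. Begin with $s_6\leftarrow s_3+s_4$.

For a literal on variable $a$, set $(s_1,s_2)\leftarrow(s_3,s_4)$ and apply $a$ tent steps. Its *witness* is $s_1-r=(2t_a-1)_+$ if the literal is positive, and $s_2-r=(1-2t_a)_+$ otherwise. Write the first witness of each clause to $s_5$ and add the other two to it. After each clause, set $(s_1,s_2)\leftarrow(s_5,s_6)$ and then $s_6\leftarrow r$.

This folding program has polynomial length. At its end, $s_6>0$ exactly when every clause has a positive witness. All strict sign patterns of $(t_a-\frac12)_{a<k}$ occur as $\xi$ varies. Hence $s_6>0$ for some $\xi$ exactly when the formula is satisfiable.

Apply Theorem 4, and let $j$ be the column of the final $s_6$. The construction in Appendix D uses translates of finitely many configurations. It can therefore be written in polynomial time with rational positions accurate to $\eta/4$. By Appendix B, this rounding is an $\eta$-perturbation. Properties 1 and 2 complete the reduction. □

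## D. Proof of Theorem 4

Constants, including those in $O(\cdot)$, are independent of the program, the perturbation, and the parameters $\varepsilon$ and $L$ introduced below.

### D.1. Errors do not accumulate

**Lemma 1.** *There are absolute constants $c,C>0$ such that $\gamma$ is $C$-Lipschitz in the $\ell_1$ norm, and every assignment $q$ satisfies, with $\xi=\xi(q)$,*

$$
R(\gamma(\xi))-R(q)\ge c\,\|q-\gamma(\xi)\|_1-C\,V(q). \tag{5}
$$

*Proof.* The column sums of $A_i$ are at most $12$, so

$$
\big\|\tfrac1BA_if(s,r)-\tfrac1BA_if(s',r')\big\|_1\le\tfrac1{20}\big(\|s-s'\|_1+3|r-r'|\big). \tag{6}
$$

Each step of (3) thus contracts distances by a factor of at least $5$. There are finitely many types of stage, and the masses in stage $i$ are affine in $(s^{i-1},r_i)$. Summing a geometric series gives the Lipschitz bound.

We use Hoffman's (1952) bound: for a fixed feasible linear system, the distance from any point to the solution set is at most a constant times its total violation. Let $V_i$ be the violation of $q$ in stage $i$, and $V=V(q)$. As there are finitely many types of stage, the restriction of $q$ to stage $i$ is within $O(V_i)$ of an assignment $\hat q_i$ that satisfies that stage. On stage 0, it follows that $q$ is within $O(V_0)$ of $\gamma(\xi)$.

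For $i\ge1$, let $\hat s$ and $\hat r_i$ be the input and the value of $r$ in $\hat q_i$. Put

$$
e_i=\|\hat s-s^{i-1}\|_1,\qquad \sigma_i=\min(\hat s_1,\hat s_2)-\hat r_i\ge0 .
$$

Then $|r_i-\hat r_i|\le e_i+\sigma_i$ and $r_i-\hat r_i\ge\sigma_i-e_i$. Also $e_1=O(V_0+V_1)$, and (6) gives

$$
e_{i+1}\le\tfrac15e_i+\tfrac3{20}\sigma_i+O(V_i+V_{i+1}).
$$

Summing yields $\sum e_i\le\frac3{16}\sum\sigma_i+O(V)$. Consequently

$$
R(\gamma(\xi))-R(q)\ge\tfrac{13}{16}\sum\sigma_i-O(V),\qquad
\|q-\gamma(\xi)\|_1=O\Big(V+\sum(e_i+\sigma_i)\Big)=O\Big(V+\sum\sigma_i\Big).
$$

These two estimates imply (5). □

### D.2. Placing the samples

Let $m$ be an absolute bound on the length of a list, and put $\Lambda=1/(64m)$. We will choose $0<\varepsilon\le\Lambda/2$, and then a large $L$ that is the fourth power of an even integer. Set

$$
\eta=L^{-3},\qquad\lambda_0=2L\Lambda,\qquad\lambda+\theta=L^{5/2}+2L(2+\tau),\quad\tau\in[-1,1]. \tag{7}
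$$

The last equation defines $J$. There are four kinds of samples: sites, ballast, probes and one outlier.

**Blocks.** Every list has a *block* of samples within distance $O(1)$ of a center. The block contains *ballast* samples and one *site* per part, ordered from left to right.

- On the line, both lists of layer $t$ share the block centered at $2Lt$, and track $d$ is associated with data set $d$.
- In the plane, the list of layer $t$ and track $d$ has its own block, centered at $(2Lt,2L(d-1))$.

A sample of the block that is not a site of a list is *foreign* to that list. We write $z_j$ for the offset of sample $j$ from its center. For a list $\ell$, we write $y_\ell$ for the capacities of its data set on its block.

**Probes.** Consider blocks centered at $o$ and $o+2L\omega$, where $\omega$ is a coordinate unit vector. A *probe* with *cuts* $g,g'=O(1)$ is a sample at $o+(L+\frac{g+g'}2)\omega$. Put

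$$
\delta_j=g-\langle z_j,\omega\rangle\ \text{ on the first block},\qquad
\delta_j=\langle z_j,\omega\rangle-g'\ \text{ on the second}.
$$

The squared distance from the probe to a sample $j$ of either block is

$$
\big(L+\tfrac{g'-g}2\big)^2+2L\delta_j+O(1). \tag{8}
$$

Each link gets a horizontal probe in the data set of its track. Each of its two cuts lies between the sites adjacent to the corresponding gap.

**The outlier.** Let $j_0$ be the site that carries $\xi$. The outlier, with index $0$, belongs to data set 1 and lies at distance $L^{5/4}$ to the left of $j_0$.

**Refunds and net costs.** The *refund* $\rho_\ell(j)$ is the sum of $(-\delta_j)_+$ over the probes attached to $\ell$, plus $2$ if $j=j_0$ and $\ell$ is the first list of track 1. The *net cost* $\nu_\ell(j)$ is the total dissimilarity from the ballast of $\ell$ to $j$, divided by $2L$, minus $\rho_\ell(j)$.

Give every part a *price*: $-\varepsilon$ if it is rewarded and $0$ otherwise, with $\Lambda/2$ added to both parts of each tie on the line. We arrange that, after subtracting a constant for each list,

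$$
\nu_\ell(j)=\text{price}+O(1/L)\ \text{ at sites of }\ell,\qquad \nu_\ell(j)\ge2\Lambda\ \text{ at foreign samples}. \tag{9}
$$

**The line.** Let $h=2$ on track 1 and $h=1$ on track 2. Give the gap in the first list of track 1 an imaginary link to the left. Place consecutive sites at distance $h$ times the number of links of their gap, with the cuts initially at the midpoint.

The first site of track 1 has offset $0$. If the layer has a tie, the first site of track 2 is the same sample as the tied site of track 1. Otherwise it has offset $1$. Sites of track 1 have even offsets, and untied sites of track 2 have odd offsets, so the lists share only the tied site. All site samples belong to data set 1.

For a list on track $d$, let $S$ be its set of site offsets, let $k$ be its number of links to the left, and put $\mu=\min S+hk$. Its ballast consists of $L/h$ samples of data set $d$, half at each of $\mu\pm\frac12$. Their total dissimilarity to offset $z$, divided by $2L$, is $(z-\mu)^2/(2h)$ plus a constant. Moreover,

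$$
\sum_{\text{links to the right}}(z-g)_++\sum_{\text{links to the left}}(g-z)_+
=\frac{(z-\mu)^2-\operatorname{dist}(z,S)^2}{2h}+\text{const}, \tag{10}
$$

where $g$ is the cut of the link in this block. Indeed, both sides are continuous and piecewise linear, with leftmost slope $-k$. At each cut, both slopes increase by the number of links of that gap.

The net cost is therefore $\operatorname{dist}(z,S)^2/(2h)$. It is zero at sites and at least $1/16$ at foreign samples. In the first list, $S=\{0,4\}$ and the imaginary link contributes $(2-z)_+$ to (10). This agrees with the outlier's refund at both sites and is no smaller elsewhere, so the same conclusions hold there.

To install the prices, move one real cut in each gap by the price on its right minus the price on its left. This changes the difference of net costs across that gap by the required amount, and leaves the differences across other gaps unchanged. Each cut moves by at most $\Lambda$. After renormalizing, foreign net costs are at least $1/16-2m\Lambda\ge2\Lambda$. This gives (9).

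**The plane.** Give the sites of a list the nominal offsets $z=(\sin\frac am,\cos\frac am)$ for consecutive integers $a$. Take $a=0$ for the tied part, or for the last part if the layer has no tie. The cuts of a link are midway between the horizontal coordinates of the adjacent sites. Each tie gets a probe with $\omega=(0,1)$ and $g=g'=(1+\cos\frac1m)/2$.

The ballast consists of $L^2$ samples, half at each of $(0,\pm2)$. Its total dissimilarity to offset $z$ is $L^2(\|z\|^2+4)$. Define $\delta$ and $\rho$ using nominal offsets, and put the actual site $j$ at offset

$$
\Big(1+\frac{\rho_\ell(j)+\text{price}}L\Big)z_j .
$$

This displacement is $O(1/L)$, so (8) still holds. The ballast's total dissimilarity is $5L^2+2L(\rho_\ell(j)+\text{price})+O(1)$ at a site, and $8L^2$ at a ballast sample. This gives (9) for large $L$.

In both settings there is an absolute $c_0>0$ with two properties. First, $|\delta_j|\ge c_0$ for every probe and every site of its two lists. Second, every sample other than $0$ and $j_0$ lies at least $c_0$ to the right of $j_0$. For fixed $L$ there are $\Theta(n)$ samples, with coordinates $O(n)$.

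### D.3. Every list has capacity one

Fix an $\eta$-perturbation and use it in (4).

**Lemma 2.** *For large $L$, at every minimizer of $F$, each $y_\ell$ has total mass one, probes have no capacity, and no other sample is assigned to the outlier.*

*Proof.* Suppose that $y_\ell$ has mass less than one. Each of its at least $L/2$ ballast samples then sends the deficit to distance at least $L/2$. Raising one capacity in the block by a small $t$ saves $\Omega(L^3)t$ and costs $O(L^{5/2})t$, a contradiction.

So every $y_\ell$ has mass at least one. Block samples are then served inside their blocks, and probes within distance $L+O(1)$. None of them uses the outlier.

Now suppose that a probe has positive capacity, or that some $y_\ell$ has mass greater than one. Lower such a positive capacity by a small $t$. This saves at least $L^{5/2}t/2$ in penalties. Every list still has mass at least one, so the displaced weight can be reassigned as follows.

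- Each of $O(L^2)$ affected block samples stays in its block, at extra cost $O(t)$.
- Each of $O(1)$ affected probes uses an adjacent block, at extra cost $O(L^2)t$.
- The outlier uses the block of $j_0$, at extra cost $O(L^{5/4})t$. Its dissimilarities to that block are at most $L^{5/2}+O(L^{5/4})$, and those to all samples other than itself are at least $L^{5/2}-O(1)$.

The total extra cost is $O(L^2)t$, again a contradiction. □

### D.4. The reduced objective

Let $Y$ be the product of the probability simplices of the vectors $y_\ell$. We identify assignments of the diagram with the points of $Y$ that have no foreign mass. We extend $\xi$ and $R$ to $Y$ by reading the masses of the corresponding sites.

**Lemma 3.** *The function $\phi(\cdot\,;\delta)-\phi(\cdot\,;\delta')$ is $2\|\delta-\delta'\|_\infty$-Lipschitz in the $\ell_1$ norm.*

*Proof.* Suppose that no subset of the coordinates of $y$ sums to one. Then $\partial\phi/\partial y_j=-(\beta-\delta_j)_+$, where $\beta$ is the least number with $y(\{j:\delta_j\le\beta\})>1$. Replacing $\delta$ by $\delta'$ moves $\beta$ by at most $\|\delta-\delta'\|_\infty$. This bounds the difference of the gradients at generic points. Both functions are continuous and piecewise linear on a convex domain, so the claim follows. □

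For a probe, with $y$ restricted to its two lists, define

$$
\pi(y)=\phi(y;\delta)+\sum_j(-\delta_j)_+\,y_j
=\min_w\Big[\sum_{\delta_j>0}\delta_jw_j+\sum_{\delta_j<0}|\delta_j|(y_j-w_j)\Big]\ge0, \tag{11}
$$

where $0\le w\le y$ and $\sum w_j=1$.

We now evaluate $F/(2L)$ on $Y$, optimizing the outlier's own capacity and dropping constants. Call a term *small* if it is $O(1/L)$-Lipschitz and independent of $\tau$.

- A probe is served by its two blocks. By (2), (8) and Lemma 3, it contributes $\pi(y)-\sum_j(-\delta_j)_+y_j$ and a small term.
- A block sample uses all the capacity of its data set in its block, so its cost is linear in $y$. The costs of serving the sites are small. So is the effect of the perturbation on the ballast.
- The outlier can serve itself at unit cost $\lambda+\theta+\tilde{\mathbb D}_{00}$. Only $j_0$ is cheaper, since every other sample has dissimilarity at least $L^{5/2}+2c_0L^{5/4}-O(1)$. The outlier thus sends $\xi(y)$ to $j_0$ and keeps the rest. It contributes $-(2+\tau)\xi(y)$ and a small term.
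- The remaining penalties are constant in the plane. On the line they contribute $-\Lambda\sum_j\min(y_{1j},y_{2j})$. At a tied site, this combines with the two prices $\Lambda/2$ to give $\frac\Lambda2|y_{1j}-y_{2j}|$.

Each coordinate of $y$ occurs in $O(1)$ of these small terms, so their sum is small. By (9),

$$
\frac{F}{2L}=\text{const}+G(y)-\tau\,\xi(y),\qquad G=P-\varepsilon R+E, \tag{12}
$$

where $E$ is small and

$$
P(y)=\sum_{\text{probes}}\pi(y)+\sum_\ell\sum_{j\text{ foreign}}\nu_\ell(j)y_{\ell j}
+\Big[\frac\Lambda2\sum_{j\text{ tied}}|y_{1j}-y_{2j}|-\Lambda\sum_{j\text{ untied}}\min(y_{1j},y_{2j})\Big].
$$

The bracket is present only on the line. The function $G$ is convex and piecewise linear, because it is obtained from $F$ by restriction and partial minimization.

**Lemma 4.** *We have $P(\gamma(\xi))=0$ for all $\xi$. For $y\in Y$, let $q$ be obtained by moving the foreign mass of each list to its last site. Then, for an absolute constant $C_1$,*

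$$
\|y-q\|_1+V(q)\le C_1P(y). \tag{13}
$$

*Proof.* Let $u$ be the total foreign mass, so that $\|y-q\|_1=2u$. On the line, every untied sample of a block is foreign to at least one of its two lists. By (9), $P(y)$ is therefore at least $\sum\pi(y)+\Lambda u$, plus the tie terms $\frac\Lambda2|y_{1j}-y_{2j}|$ on the line.

For a probe, let $S^-$ be the set of sites of its two lists with $\delta_j<0$. For a link, these are the sites after the first gap and the sites before the second gap. For a tie in the plane, they are the tied site of track 1 and the untied site of track 2. In either case the violation of the constraint is $|q(S^-)-1|$.

Let $w$ attain (11), and let $u'$ be the foreign mass of the two lists. Then

$$
|y(S^-)-1|=\Big|\sum_{j\in S^-}(y_j-w_j)-\sum_{j\notin S^-}w_j\Big|\le\frac{\pi(y)}{c_0}+u'.
$$

So the violation is at most $\pi(y)/c_0+2u'$. A tie on the line has violation at most $|y_{1j}-y_{2j}|+u'$. Each list occurs in $O(1)$ constraints, and summing gives (13).

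At $\gamma(\xi)$ there is no foreign mass and all ties hold. Every $S^-$ has mass one, so taking $w=y$ on $S^-$ gives $\pi=0$. □

### D.5. The optimum follows the curve

Choose

$$
\varepsilon=\min\Big\{\frac\Lambda2,\frac1{2C},\frac1{2CC_1}\Big\},\qquad\kappa=\min\Big\{\frac1{2C_1},\varepsilon c\Big\}.
$$

Then fix $L$ so large that the preceding arguments apply and the Lipschitz constant of $E$ is at most $\min\{\kappa/2,1/(4C)\}$.

Let $y\in Y$, let $\xi=\xi(y)$, and take $q$ from Lemma 4. The quantities $\xi$ and $R$ never read the last part of a list, so they agree on $y$ and $q$. By (5) and (13),

$$
P(y)-\varepsilon R(y)+\varepsilon R(\gamma(\xi))\ \ge\ \tfrac12P(y)+\varepsilon c\,\|q-\gamma(\xi)\|_1\ \ge\ \kappa\,\|y-\gamma(\xi)\|_1 .
$$

Including $E$, we obtain

$$
G(y)\ge G(\gamma(\xi))+\tfrac\kappa2\,\|y-\gamma(\xi)\|_1. \tag{14}
$$

Thus $\gamma(\xi)$ is the unique minimizer of $G$ on the slice $\{y\in Y:\xi(y)=\xi\}$. The function $H(\xi)=G(\gamma(\xi))$ is a partial minimum of $G$, so it is convex and piecewise linear. Its Lipschitz constant is at most $\varepsilon C+\frac14\le\frac34$. By (12), the minimizers at parameter $\tau$ are the points $\gamma(\xi)$ for which $\xi$ minimizes $H(\xi)-\tau\xi$. Every $\xi\in[0,1]$ does so for some $\tau\in[-\frac34,\frac34]$.

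The capacities $\gamma(\xi)$ determine $W$ uniquely, and independently of the perturbation:

- Block samples use all the capacity of their data set in their block.
- A probe uses exactly the sites in $S^-$, which have mass one and are cheaper than its other sites by $\Omega(L)$.
- The outlier sends $\xi$ to $j_0$ and $1-\xi$ to itself.

Call this matrix $W(\xi)$. It is affine in $\gamma(\xi)$, and the ballast rows contain every coordinate of $\gamma(\xi)$. The column of a site is nonzero exactly when its part has positive mass. This proves properties 1 and 2.

For property 3, the endpoints $\xi=0$ and $\xi=1$ are uniquely optimal for $\tau<-\frac34$ and $\tau>\frac34$, respectively. Let $\xi$ be a corner, and suppose that $H$ were affine near $\xi$. For small $t$, the midpoint of $\gamma(\xi-t)$ and $\gamma(\xi+t)$ would lie in the slice at $\xi$, with $G$ at most $H(\xi)$. By (14) it would equal $\gamma(\xi)$, which is impossible at a corner. So the two one-sided slopes of $H$ at $\xi$ differ, and $W(\xi)$ is uniquely optimal for every $\tau$ strictly between them. □

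## E. Proof of Propositions 1 and 2

For $\delta\ge0$,

$$
\phi(y;\delta)=\int_0^\infty\big(1-y(\{j:\delta_j\le t\})\big)_+\,dt .
$$

Consider the arrangement formed by the hyperplanes $y_{dj}=0$, the hyperplanes $y_d(S)=1$ for the sublevel sets $S$ of the rows of $\mathbb D$, and, when $D=2$, the hyperplanes $y_{1j}=y_{2j}$. The function $F$ is nonnegative, and is affine on each cell in its domain. Its minimum is therefore attained at a vertex. The vertices do not depend on $(\lambda,\theta)$, and each is determined by its signs relative to the hyperplanes. So the number of sign patterns bounds the path complexity.

Let $D=1$. The sublevel sets of one row form a chain and admit at most $(N+1)^2$ sign patterns. In total there are at most $2^N(N+1)^{2N}$ patterns.

On the line, sublevel sets are intervals in the sorted order. Interval matrices are totally unimodular, so for $D=1$ all vertices are integral. The relaxation then has the same value as the combinatorial problem, which has at most $N$ pieces.

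Finally, let $D=2$ on the line. For each $d$, the intervals with $y_d(S)\ge1$ form a family closed under enlargement, and so do those with $y_d(S)>1$. Such a family is described by a monotone staircase in an $N\times N$ grid, so there are at most $4^N$ choices for each of these four families. The other hyperplanes give at most $4^N3^N$ patterns. The total is $2^{O(N)}$. □

## F. Proof of Proposition 3

Scan the candidates from left to right, deciding which data sets adopt each one. The state records the last exemplar of each data set, the two cluster counts, and whether $j$ has been adopted. When a data set adopts a candidate, charge each of its samples between this candidate and its previous exemplar to the nearer of the two. Samples before its first exemplar or after its last are charged to that exemplar.

There are polynomially many states. Dynamic programming gives the least total dissimilarity for each pair of counts, both with and without $j$. Each of these $O(N^2)$ values defines an affine function of $\theta$. Since $\theta>0$, an optimal solution uses every exemplar that it adopts. It remains to test whether a function marked as containing $j$ meets the lower envelope somewhere in $I$, which takes polynomial time. □
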